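\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Id{{\rm Id}}
\def\mean{\mathbf{E}}
\def\prob{\mathbf{P}}
\def\la{\langle}
\def\ra{\rangle}

\title{A second critical exponent for Cucker-Smale flocking\\ with random failures and conflicting leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Cucker-Smale agents, with interactions decaying as $(1+r)^{-\alpha}$, that all listen to each other and to several leaders flying with different constant velocities. Every link fails at every step, independently, with probability $\lambda<1$. Let $0<\alpha<1$, or let $\alpha=1$ and the leaders' velocities be non-collinear. We prove that the velocities of the agents converge almost surely to an explicit compromise, which for $\alpha=1$ is the geometric median of the leaders' velocities. Under a non-degeneracy condition, which holds when the leaders have a common speed, we also decide when the agents stay together. Without failures they always do. For any positive failure rate they do if and only if $\alpha>1/2$. Otherwise the largest diameter of the group up to time $t$ has exact order $t^{(1-2\alpha)/(2-2\alpha)}$ in probability, or $\log t$ when $\alpha=1/2$.
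\end{abstract}

\section{Introduction and main result}

A prediction about collective motion is useful only if it survives the imperfections that the model leaves out. For the model of Cucker and Smale \cite{CS}, the main prediction is that a flock forms from every initial condition when the interaction decays with exponent $\alpha\le1$ (see \cite{HL} for the endpoint). Canale, Dalmao, Mordecki and Souza \cite{CDMS} tested it against independent random failures of the links. They showed that no failure rate below one prevents flocking when $\alpha<1$, or when $\alpha=1$ and the initial velocities are close. Sufficient conditions for flocking with unreliable links are also known for hierarchies \cite{DM}, for random directed networks \cite{HM,DHJK}, and under persistent excitation \cite{BF,CCP}.

In all these results the whole system approaches one velocity. A failure only suppresses a term proportional to a velocity difference, so the noise dies out by itself. This is no longer so when the group receives conflicting information, the situation studied in the work of Couzin et al.\ \cite{CKFL} on collective decisions. It also arises in the model of \cite{CDMS} as soon as two agents with different velocities lose their receivers for good. Systems with several leaders are the subject of containment control \cite{HH,CRE}, including the case of noisy measurements \cite{THS}, where the aim is convergence to the convex hull of the leaders. In opinion dynamics, stubborn agents and random meetings are known to produce permanent fluctuations \cite{ACFO}. These works do not treat the Cucker-Smale feedback between distances and weights.

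Here we find the velocity that a Cucker-Smale group adopts under conflicting leaders, and we show that its cohesion is \emph{not} robust. Arbitrarily rare failures destroy the flock, and they do so precisely when the interaction decays most slowly.

Take $k$ agents in $\R^d$, with positions $x_j[t]$ and velocities $v_j[t]$ at steps $t=0,1,\dots$. The agents $i=1,\dots,n$, with $n\ge2$, are the \emph{followers}. The agents $a=n+1,\dots,k$ are the \emph{leaders}, and have constant velocities $v_a[t]=U_a$. The dynamic is
\begin{equation}\label{eq:cs}
\begin{cases}
x_j[t+1]=x_j[t]+hv_j[t],&1\le j\le k,\\
v_i[t+1]=v_i[t]+h\sum_{j\ne i}\zeta^{ij}_t\,\psi_{ij}[t]\,(v_j[t]-v_i[t]),&1\le i\le n,
\end{cases}
\end{equation}
where, as in \cite{CDMS},
$$
0<h\le\frac1k,\qquad \psi_{ij}=\psi(|x_i-x_j|),\qquad \psi(r)=(1+r)^{-\alpha}.
$$
A \emph{link} is a pair of agents containing at least one follower. The variables $\zeta^{ij}_t=\zeta^{ji}_t$ are independent over links and times. They equal $0$ with probability $\lambda\in[0,1)$ and $1$ with probability $p=1-\lambda$. Denote by $\bar x$ and $\bar v$ the mean position and mean velocity of the followers. We say that the followers \emph{flock} if their velocities have a common limit and each $x_i[t]-\bar x[t]$ converges.

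Our standing assumption is
\begin{equation}\label{eq:H}
\begin{gathered}
0<\alpha<1\text{ and the $U_a$ are not all equal, or}\\
\alpha=1\text{ and the $U_a$ do not lie on a line.}
\end{gathered}
\end{equation}
Then the function $u\mapsto\sum_a|u-U_a|^{2-\alpha}$ is strictly convex, and we denote its minimizer by $u^*$. We call the leaders \emph{non-degenerate} if
\begin{equation}\label{eq:ND}
u^*\notin\{U_a\}_a\qquad\text{or}\qquad F^*:=\sum_{a:\,U_a\ne u^*}\frac{U_a-u^*}{|U_a-u^*|^{\alpha}}\ne0 .
\end{equation}
This holds whenever every $U_a$ is an extreme point of the convex hull of the leaders' velocities, in particular when all leaders have the same speed. Finally, put
$$
D[t]=\max_{s\le t}\ \max_{i,j\le n}|x_i[s]-x_j[s]|,\qquad
R[t]=\begin{cases}t^{\frac{1-2\alpha}{2-2\alpha}},&\alpha<1/2,\\ \log t,&\alpha=1/2.\end{cases}
$$

\begin{theorem}\label{theorem:main}
Let the system \eqref{eq:cs} start from any initial condition, and assume \eqref{eq:H}.
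\par\noindent{\rm(i)} Almost surely, $v_i[t]\to u^*$ for every follower $i$.
\par\noindent{\rm(ii)} If \eqref{eq:ND} holds, and $\lambda=0$ or $\alpha>1/2$, the followers flock almost surely.
\par\noindent{\rm(iii)} If \eqref{eq:ND} holds, $\lambda>0$ and $\alpha\le1/2$, then almost surely the followers do not flock. More precisely, $\log D[t]/\log R[t]\to1$ almost surely, and
$$
\lim_{K\to\infty}\ \liminf_{t\to\infty}\ \prob\left(K^{-1}R[t]\le D[t]\le KR[t]\right)=1 .
$$
\end{theorem}

\begin{remark}
For $\alpha>1$ flocking fails for some initial conditions, whatever $\lambda$ is. Choose the followers' velocities so that the two ends of every link differ by at least $4\delta>0$, and put $x_j[0]=\tau_0v_j[0]$. While all velocities remain within $\delta$ of their initial values, every link has length at least $2\delta(\tau_0+th)$. The total change of each velocity is then $O(\tau_0^{1-\alpha})$, which is less than $\delta$ for large $\tau_0$.

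So take $\alpha>0$, and leaders with a common speed and at least three different headings. Almost sure flocking from all initial conditions holds exactly for $\alpha\le1$ if $\lambda=0$, and exactly for $1/2<\alpha\le1$ if $0<\lambda<1$. The second range is described by
$$
\int_0^\infty\psi=\infty,\qquad\int_0^\infty\psi^2<\infty .
$$
These are the classical step size conditions of stochastic approximation \cite{KY}. Here the step sizes are produced by the motion itself.
\end{remark}

\begin{remark}
For $\alpha=1$, $u^*$ is the geometric median of the $U_a$. Under \eqref{eq:H}, if more than half of the leaders share a velocity, the followers adopt exactly that velocity. If $\mu\ge1$ leaders have velocity $u^*$ and $F^*\neq0$, the proof also shows that the flock is at distance $t^{|F^*|/\mu+o(1)}$ from them. We do not treat collinear velocities when $\alpha=1$, nor the cohesion of the followers when \eqref{eq:ND} fails.
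\end{remark}

The argument in \cite{CDMS} uses the Fiedler number to show that the relative velocities are summable. In our setting they are constantly regenerated, and we have to use cancellations. The key observation for (i) is that $x[t]/(th)$ moves like a slow version of Weiszfeld's reweighting algorithm \cite{W} for computing $u^*$. That algorithm can get stuck at a data point \cite{K}. The corresponding danger here is that some followers are captured by a leader, and we exclude wrong captures with perturbed test functions, in the sense of \cite{KY}. For (ii) and (iii) we construct quantities comparable to the power $2-2\alpha$ of the diameter, whose drift has order $t^{-2\alpha}$ when $\lambda>0$. They contain a position-velocity cross term, a common device in alignment models (see for instance \cite{DS}).

\section{Some examples}

Suppose that $m_1$ leaders have velocity $U$, that $m_2$ have velocity $U'\ne U$, and that $\alpha<1$. Then \eqref{eq:ND} holds, and
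$$
u^*=\frac{m_1^{1/(1-\alpha)}U+m_2^{1/(1-\alpha)}U'}{m_1^{1/(1-\alpha)}+m_2^{1/(1-\alpha)}} .
$$
As $\alpha$ goes from $0$ to $1$, the decision moves from the proportional average to the choice of the majority. For every $\lambda>0$, $D[t]$ has order $t^{1/3}$ if $\alpha=1/4$, order $t^{1/4}$ if $\alpha=1/3$, and order $\log t$ if $\alpha=1/2$. In the same three cases it is bounded if $\lambda=0$.

Now let $\alpha=1$, with three leaders of velocity $(1,0)$, one of velocity $(0,1)$ and one of velocity $(0,-1)$. For every $\lambda<1$ the followers flock with velocity $(1,0)$, at distance $t^{\sqrt2/3+o(1)}$ from the three.

The exponents can be guessed from two followers on a line; this heuristic is not used below. Let $y$ and $w$ be their relative position and velocity. The leaders pull both of them with a force of order $t^{-\alpha}$. The means of the two pulls nearly cancel, but their fluctuations are independent. So $w+2p\int_0^y\psi(|s|)\,ds$ is nearly a martingale with variance of order $\sum_{s\le t}s^{-2\alpha}$, and $|y|^{2-2\alpha}$ should be of the order of this sum.

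\section{Proof of Theorem \ref{theorem:main}}

We write $\tau=th$ and usually omit the time index. For a process $X$ we put $X^+=X[t+1]$ and $\Delta X=X^+-X$, and $\mean_t$ is the expectation given the failures before step $t$. For a link $e=\{i,j\}$, with a fixed orientation, $z_e=z_i-z_j$. The letters $c,C$ denote positive deterministic constants, and $X\asymp Y$ means $cY\le X\le CY$. We begin with four elementary facts.

First, as $h\le1/k$, each new velocity is a convex combination of the old ones, so the velocities are bounded. Since $|\psi'(r)|\le\psi(r)/(1+r)\le\psi(r)^2$, we get
\begin{equation}\label{eq:psi}
\psi_e\ge ct^{-\alpha},\qquad \psi_e^+\asymp\psi_e,\qquad|\Delta\psi_e|\le C\psi_e^2|v_e| .
\end{equation}

Second, the function $\phi(z)=\int_0^{|z|}s\psi(s)\,ds$ satisfies
\begin{equation}\label{eq:phi}
\begin{gathered}
\nabla\phi(z)=\psi(|z|)z,\qquad 0\le\nabla^2\phi(z)\le\psi(|z|)\Id,\\
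\big|(2-\alpha)\phi(z)-\psi(|z|)|z|^2\big|\le\int_0^{|z|}\psi .
\end{gathered}
\end{equation}

Third, weights $c_e\in[0,1]$ on the links define a Laplacian $M$ by $\la z,Mz\ra=\sum_ec_e|z_e|^2$. It acts on vectors indexed by followers, with the convention $z_a=0$ at the leaders. We have $0\le hM\le\Id$, and hence $|hMz|^2\le h\la z,Mz\ra$. If each follower has a link of positive weight to a leader, then $M^{-1}$ has nonnegative entries and
\begin{equation}\label{eq:current}
c_e\,|(M^{-1}b)_e|\le\sum_i|b_i|\qquad\text{for every link $e$.}
\end{equation}
By linearity it is enough to check this when $b$ is a coordinate vector. In that case add the equations $Mz=b$ over a level set $\{z>s\}$, $s\ge0$, that separates the ends of $e$. If $M$ has weights $\psi_e$, then $M^\zeta$ denotes the Laplacian with weights $\zeta^e_t\psi_e$.

Fourth, we use the theorem of Robbins and Siegmund \cite{RS}. If $Y,a,b,g$ are nonnegative adapted processes and
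$$
\mean_tY^+\le(1+a_t)Y+b_t-g_t,
$$
then $Y$ converges and $\sum g_t<\infty$, almost surely on the event $\{\sum(a_t+b_t)<\infty\}$. It suffices that the inequality holds from some random time on, because its defect can be added to $b_t$.

\paragraph{A dissipation estimate.}
Put $\xi_j=x_j/\tau$ for all agents. Put $q_i=v_i-\xi_i$ for followers and $q_a=0$ for leaders. Then
\begin{equation}\label{eq:xi}
\Delta\xi_i=\frac{q_i}{t+1},\qquad v_e=\xi_e+q_e+O(1/t),\qquad\psi_e|\xi_e|\le Ct^{-\alpha}.
\end{equation}
Let $L$ be the Laplacian with weights $\psi_e$ on all links. Let $Q=\la q,Lq\ra$ and $G=\tau^{\alpha-2}\sum_e\phi(x_e)$. By \eqref{eq:phi} and \eqref{eq:xi},
\begin{align*}
\Delta G&\le h\tau^{\alpha-2}\sum_e\psi_e\,x_e\cdot v_e-h\tau^{\alpha-3}\sum_e\psi_e|x_e|^2+Ct^{\alpha-2}\sum_e\psi_e|v_e|^2+C\frac{\log t}{t^2}\\
&\le h\tau^{\alpha-1}\sum_e\psi_e\,\xi_e\cdot q_e+Ct^{\alpha-2}Q+C\frac{\log t}{t^2}.
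\end{align*}
On the other hand $\Delta q=-hL^\zeta q+O(t^{-\alpha})$, so $|\Delta q|^2\le\frac32h\la q,L^\zeta q\ra+Ct^{-2\alpha}$. Also $\la q,\Delta q\ra\le-h\sum_e\zeta^e_t\psi_e\,q_e\cdot v_e$. Inserting \eqref{eq:xi}, and absorbing a term $C\sqrt Q/t$, we find
$$
\mean_t|q^+|^2\le|q|^2-cQ-2hp\sum_e\psi_e\,\xi_e\cdot q_e+Ct^{-2\alpha}.
$$
As $\tau^{\alpha-1}$ does not increase, $Y=2pG+\tau^{\alpha-1}|q|^2$ satisfies, for large $t$,
$$
\mean_tY^+\le Y-ct^{\alpha-1}Q+Ct^{-1-\alpha}\log t .
$$
Since $Q\ge ct^{-\alpha}|q|^2$, we conclude that almost surely
\begin{equation}\label{eq:diss}
\sum_tt^{\alpha-1}Q[t]<\infty,\qquad\sum_t\frac{|q[t]|^2}{t}<\infty .
\end{equation}

\paragraph{The velocities converge.}
For a configuration $\sigma=(\sigma_1,\dots,\sigma_k)$ with $\sigma_a=U_a$, put
$$
F_\sigma(u)=\sum_{j:\,\sigma_j\ne u}\frac{\sigma_j-u}{|\sigma_j-u|^{\alpha}} .
$$
The function $\sum_j|u-\sigma_j|^{2-\alpha}$ is strictly convex by \eqref{eq:H}. A point $u$ is its minimizer if and only if
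\begin{equation}\label{eq:crit}
F_\sigma(u)=0\quad(\alpha<1),\qquad\quad|F_\sigma(u)|\le\#\{j:\sigma_j=u\}\quad(\alpha=1).
\end{equation}

By \eqref{eq:diss}, $\sum_{t=T}^{2T}|q[t]|=o(T)$, so the oscillation of $\xi$ on $[T,2T]$ tends to zero. Suppose that $\xi[T]\to\sigma$ along a subsequence. Suppose also that the set $S$ of followers with $\sigma_i=u$ is nonempty, where $u\notin\{U_a\}_a$. Choose $T'\in[T,5T/4]$ and $T''\in[7T/4,2T]$ at which $q=o(1)$, and add the velocity equations over $i\in S$ and $T'\le t<T''$. The links inside $S$ cancel. On the links leaving $S$ we have $\psi_e=\tau^{-\alpha}(|\sigma_e|^{-\alpha}+o(1))$ and $v_e=\sigma_e+q_e+o(1)$. The strong law of large numbers for the $\zeta^e_t$ now gives
$$
o(1)=\big(p|S|F_\sigma(u)+o(1)\big)\sum_{T'\le t<T''}h\tau^{-\alpha},
$$
so $F_\sigma(u)=0$. By \eqref{eq:crit} there is at most one such value $u$. It minimizes $\sum_{j\notin S}|u-\sigma_j|^{2-\alpha}$, in which every $\sigma_j$ is the velocity of a leader. Hence all limit points of $\xi$ belong to a finite deterministic set. Since $\Delta\xi\to0$, the sequence $\xi$ converges almost surely.

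Fix $\sigma$ such that $\Omega_\sigma=\{\xi\to\sigma\}$ has positive probability. Until the end of the proof of (i) we work on this event. We have shown that
\begin{equation}\label{eq:free}
F_\sigma(\sigma_i)=0\qquad\text{whenever }\sigma_i\notin\{U_a\}_a.
\end{equation}
Let us show that $z=v-\sigma$ tends to zero. We have $\Delta z=-hL^\zeta z+h\tau^{-\alpha}(b+o(1))$, where
$$
b_i=\sum_{j:\,\sigma_j\ne\sigma_i}\zeta^{ij}_t\frac{\sigma_j-\sigma_i}{|\sigma_j-\sigma_i|^{\alpha}},\qquad\mean_tb_i=pF_\sigma(\sigma_i).
$$
Fix $K\ge1$. If $\sigma_i$ is the velocity of a leader, call that leader $a(i)$ and put $K_i=K$. Otherwise let $a(i)$ be any leader and let $K_i$ be a small constant. Then $\psi_{ia(i)}\ge K_i\tau^{-\alpha}$ for large $t$, and therefore
$$
\Delta|z|^2\le h\tau^{-\alpha}(X_t+o(1)),\qquad X_t=\sum_i\Big(2z_i\cdot b_i-\tfrac12\zeta_t^{ia(i)}K_i|z_i|^2\Big).
$$
By \eqref{eq:free}, $\mean_tX_t\le-c|z|^2+C/K$, with $c$ and $C$ independent of $K$. Thus
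$$
|z^+|^2\le(1-ch\tau^{-\alpha})|z|^2+h\tau^{-\alpha}\big(C/K+o(1)+X_t-\mean_tX_t\big).
$$
When this is iterated up to time $t$, the bounded martingale differences $X_s-\mean_sX_s$ receive deterministic weights whose squares add up to $O(t^{-c'})$, for some $c'>0$. Their weighted sum tends to zero almost surely, by Azuma's inequality and the Borel-Cantelli lemma. So $\limsup|z|^2\le C/K$ for every $K$, that is, $v\to\sigma$.

\paragraph{Followers close to a leader.}
Suppose now that the set $S$ of followers with $\sigma_i=U$ is nonempty, where $U$ is the velocity of exactly $\mu\ge1$ leaders. Suppose also that $F:=F_\sigma(U)\ne0$. Passing to a moving frame we take $U=0$, so that these leaders are at rest. We claim that then
\begin{equation}\label{eq:claim}
\alpha=1,\qquad|F|\le\mu,\qquad|x_i|=t^{|F|/\mu+o(1)},\qquad|x_i-x_j|=o(|x_i|)\quad(i,j\in S).
\end{equation}

Call a link \emph{near} if it joins a member of $S$ to another member of $S$ or to one of these $\mu$ leaders. Let $M$ be the Laplacian on $S$ with weights $\psi_e$ on the near links, and let $J=\sum_{e\text{ near}}\psi_e|v_e|$. With $x$ and $v$ restricted to $S$, we have $x=o(t)$, $v\to0$, and
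\begin{equation}\label{eq:near}
\Delta v=-hM^\zeta v+hf,\qquad|f|\le Ct^{-\alpha},\qquad\mean_tf_i=p\tau^{-\alpha}(F+o(1)).
\end{equation}
By \eqref{eq:xi}, $J\le C\sqrt Q+Ct^{-\alpha}$. Consider martingale differences $m_t$ with conditional variance $O(J^2+t^{-2\alpha})$. By \eqref{eq:diss}, $\sum t^{2\alpha-2}\mean_tm_t^2<\infty$, so $\sum t^{\alpha-1}m_t$ converges. Summing by parts,
\begin{equation}\label{eq:mart}
\sum_{T\le t<T'}m_t=o(T^{1-\alpha})\qquad\text{uniformly in }T\le T'\le2T.
\end{equation}

We first prove that
\begin{equation}\label{eq:flux}
\sum_{T\le t<2T}J[t]=O(T^{1-\alpha}),
\end{equation}
using sums of ordered values, as is done for cut-balanced systems in \cite{HT}. For $u\in\R^S$, extended by $0$ to the leaders, and $1\le j\le|S|$, put
$$
W_j(u)=\min_{b\ge0}\Big\{jb+\sum_{i\in S}(u_i-b)_+\Big\},\qquad\tilde u=u-hM^\zeta u .
$$
Each $\tilde u_i$ is an average of the values of $u$, in which $u_i$ has weight at least $h$. By Jensen's inequality and the symmetry of the weights, $\sum_i(\tilde u_i-b)_+\le\sum_i(u_i-b)_+$ for all $b\ge0$. So $W_j(\tilde u)\le W_j(u)$.

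Let $0\le s<s'$ be consecutive values of $u$, and let $j=\#\{i:u_i\ge s'\}$. The minimum defining $W_j(u)$ is attained at $b=(s+s')/2$. If a near link $e=\{i,l\}$ has $u_l\le s$ and $u_i\ge s'$, then Jensen's inequality for $\tilde u_i$ loses at least $h\zeta^e_t\psi_e(s'-s)/2$, and so does $W_j$. Different gaps correspond to different $j$, and negative gaps are treated by considering $-u$. Hence $\sum_j(W_j(u)+W_j(-u))$ decreases by at least $h\zeta^e_t\psi_e|u_e|/2$, for each near link $e$.

Adding over the coordinates of $v$, we obtain a Lipschitz function $W$ with
$$
W(v^+)\le W(v)-c\sum_{e\text{ near}}\zeta^e_t\psi_e|v_e|+Ct^{-\alpha}.
$$
We add this over $T\le t<2T$, and replace $\zeta^e_t$ by $p$ by means of \eqref{eq:mart}. This gives \eqref{eq:flux}.

Next we derive an averaging formula. Put $\psi_i=\psi(|x_i|)$, $\kappa=M\mathbf 1$ and $g=M^{-1}\mathbf 1$. Here $\kappa_i\asymp\psi_i$ is the total weight of the near links from $i$ to the leaders. In particular $\psi_i|v_i|\le CJ$. We have
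\begin{equation}\label{eq:g}
\sum_{i\in S}\kappa_ig_i=|S|,\qquad\psi_ig_i\asymp1 .
\end{equation}
The identity follows from the symmetry of $M$, and it implies the upper bound. For the lower bound take $z_j=\min\{1,(1+|x_j|)/(1+|x_i|)\}$ for $j\in S$. Every near link contributes at most $C\psi_i$ to $\la z,Mz\ra$, so $g_i\ge(M^{-1})_{ii}\ge z_i^2/\la z,Mz\ra\ge c/\psi_i$.

Call a function $\Xi$ of $(x_i)_{i\in S}$ \emph{admissible} if $|\nabla_i\Xi|\le C\psi_i$, and $\nabla_i\Xi$ varies by at most $C\psi_iJ$ along the segment from $x$ to $x^+$. For such a function, uniformly in $T\le T'\le2T$,
\begin{equation}\label{eq:avg}
\Xi(x[T'])-\Xi(x[T])=\sum_{T\le t<T'}h\tau^{-\alpha}\sum_{i\in S}g_i\,\nabla_i\Xi\cdot F+o(T^{1-\alpha}).
\end{equation}
To prove it, put $\omega=\nabla\Xi(x)$ and $B=M^{-1}\omega$. Then $|B|\le C$, because $M^{-1}$ has nonnegative entries and $M^{-1}\kappa=\mathbf 1$. With $z=(M^+)^{-1}v^+$, \eqref{eq:psi} and \eqref{eq:current} give
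$$
|\la\Delta B,v^+\ra|=|\la\Delta\omega-(\Delta M)B,z\ra|\le CJ|v^+|=o(J).
$$
Also $\Delta\Xi=h\la\omega,v\ra+o(J)$ and $\sum_iB_i=\sum_ig_i\omega_i$. Hence, by \eqref{eq:near},
$$
\Delta\la B,v\ra=-p\,\Delta\Xi+ph\tau^{-\alpha}\sum_ig_i\,\omega_i\cdot F+m_t+o(J+t^{-\alpha}),
$$
with $m_t$ as in \eqref{eq:mart}. Since $\la B,v\ra\to0$, adding over $t$ and using \eqref{eq:flux} proves \eqref{eq:avg}.

Write $\ell_i=(1+|x_i|^2)^{1/2}$. Suppose that $\alpha<1$. The function $\Xi=\sum_i\ell_i^{-\alpha}x_i\cdot F$ is admissible, as its second derivatives in $x_i$ are $O(\psi_i^2)$. Moreover $\nabla_i\Xi\cdot F\ge(1-\alpha)|F|^2\ell_i^{-\alpha}$. By \eqref{eq:g} and \eqref{eq:avg}, $\Xi$ increases by at least $cT^{1-\alpha}$ between $T$ and $2T$. This contradicts $x=o(t)$. So $\alpha=1$.

Put $\chi_i=x_i\cdot F/(|F|\ell_i)\in(-1,1)$ and $\theta_i=|F|g_i/\ell_i\asymp1$. The functions $\chi_i$ and $\log\ell_i$ are admissible, and \eqref{eq:avg} reads
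\begin{equation}\label{eq:two}
\chi_i\Big|_T^{T'}=\sum_{T\le t<T'}\frac{\theta_i(1-\chi_i^2)}t+o(1),\qquad
\log\ell_i\Big|_T^{T'}=\sum_{T\le t<T'}\frac{\theta_i\chi_i}t+o(1).
\end{equation}
By the first formula, $\chi_i$ decreases by at most $o(1)$ inside $[T,2T]$. Furthermore, if $|\chi_i[T]|\le1-\delta$ and $T$ is large, then $\chi_i[2T]-\chi_i[T]$ exceeds a positive number depending only on $\delta$. Therefore $\chi_i\to1$ or $\chi_i\to-1$. In the latter case the second formula would give $\log\ell_i\to-\infty$, which is impossible.

So $|x_i|\to\infty$ and $x_i/|x_i|\to F/|F|$. Then $\kappa_i\ell_i\to\mu$, and \eqref{eq:g} gives $\sum_i\theta_i\to|S||F|/\mu$. For $\Lambda=|S|^{-1}\sum_i\log\ell_i$ we obtain from \eqref{eq:two}
\begin{equation}\label{eq:Lambda}
\Lambda\Big|_T^{T'}=\sum_{T\le t<T'}\frac{|F|}{\mu t}+o(1),\qquad\text{hence}\qquad\Lambda=\Big(\frac{|F|}\mu+o(1)\Big)\log t .
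\end{equation}
As $x=o(t)$, this forces $|F|\le\mu$.

It remains to compare the members of $S$ with each other. Put
$$
\Theta=1+\sum_{e\text{ near}}\phi(x_e),\qquad\nu=\frac{\sum_{i<j}|x_i-x_j|}{\sum_i|x_i|}\le n,
$$
so that $\Theta=(\mu+\nu+o(1))\sum_i|x_i|$. The gradient of $\Theta$ is bounded, it varies by $O(J)$ in one step, and $1/\Theta\le C\psi_i$ for every $i\in S$. So $\log\Theta$ is admissible. From $\nabla_i\Theta=(Mx)_i+O(\psi_i)$ we get $\sum_ig_i\nabla_i\Theta=\sum_ix_i+O(1)$. Let $\Gamma=\log(\Theta/(\mu|S|))-\Lambda$. By \eqref{eq:avg} and \eqref{eq:Lambda},
$$
\Gamma\Big|_T^{T'}=-\sum_{T\le t<T'}\frac{|F|}t\Big(\frac1\mu-\frac1{\mu+\nu}\Big)+o(1).
$$
Up to $o(1)$, $\Gamma$ is the sum of $\log(1+\nu/\mu)$ and the logarithm of the ratio between the arithmetic and geometric means of the $|x_i|$. Both terms are nonnegative, and both are small when $\nu$ is small. Thus, for each $\delta>0$ and large $T$, $\Gamma$ loses a fixed amount on every interval $[T,2T]$ on which it stays above $\delta$. It never gains more than $o(1)$ inside $[T,2T]$. It follows that $\Gamma\to0$, and so $\nu\to0$. Together with \eqref{eq:Lambda}, this proves \eqref{eq:claim}.

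We can now finish the proof of (i). By \eqref{eq:free} and \eqref{eq:claim}, the limit velocity of each follower satisfies \eqref{eq:crit}. So all followers have the same limit $u$. Then $F_\sigma(u)$ involves only leaders, and \eqref{eq:free} and \eqref{eq:claim} say that $u$ satisfies the criterion \eqref{eq:crit} for the leaders alone. Hence $u=u^*$.

\paragraph{Motion around the center of mass.}
From now on we assume \eqref{eq:ND}. Let $\Pi$ be the orthogonal projection that subtracts the mean over the followers, and put
$$
y=\Pi x,\qquad w=\Pi v,\qquad\rho=1+|y|,\qquad r=1+\min_a|\bar x-x_a|,
$$
$$
\gamma=\sum_a\psi(|\bar x-x_a|),\qquad I=\sum_{i,a}\psi_{ia}|U_a-v_i| .
$$
Almost surely,
\begin{equation}\label{eq:far}
\rho/r\to0,\qquad r\ge t^c\ \text{ for large $t$},\qquad\sum_{T\le t<2T}I[t]=O(T^{1-\alpha}).
\end{equation}
If $u^*\notin\{U_a\}_a$, this follows from (i). That is always the case for $\alpha<1$, since then $F^*=0$. Otherwise \eqref{eq:far} follows from \eqref{eq:claim} and \eqref{eq:flux}.

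For a small $\epsilon_0>0$, call a time $t\ge1/\epsilon_0$ \emph{good} if $\rho\le\epsilon_0r$ and all the $v_j$ and $\xi_j$ are within $\epsilon_0$ of their limits. Almost surely all large times are good. The one-step estimates below are made at good times, with deterministic constants. We write $o_*(1)$ for a quantity that is uniformly small at good times when $\epsilon_0$ is small. For instance, $|w|$ and $I\le Cr^{-\alpha}$ are $o_*(1)$. If $\alpha<1$, then $r\asymp t$ and $I\asymp t^{-\alpha}$.

Let $L_0$ be the Laplacian with weights $\psi_e$ on the links between followers, and put $A=p(L_0+\gamma\Id)$. Note that $A/p$ is the Laplacian in which the link $\{i,a\}$ has weight $\psi(|\bar x-x_a|)$. So \eqref{eq:current} applies to it, and on the range of $\Pi$
\begin{equation}\label{eq:A}
\frac hp\,\Id\le A^{-1}\le C\rho^\alpha\,\Id .
\end{equation}
Now let $f_i=\sum_a\zeta^{ia}_t\psi_{ia}(U_a-v_i)$. Since $\psi_{ia}=\psi(|\bar x-x_a|)(1+O(\rho/r))$, we have
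\begin{equation}\label{eq:w}
\Delta w=-hAw+\delta+\tilde\eta+\eta,\qquad|\delta|\le CI\rho/r,\qquad|\Delta\gamma|\le CI/r .
\end{equation}
Here $\delta$ is known at time $t$, and
$$
\tilde\eta=-h(L_0^\zeta-pL_0)w,\qquad\eta=h\Pi(f-\mean_tf)
$$
are conditionally independent and centered. Moreover $|\eta|\le CI$ and $\mean_t|\eta|^2\le C\lambda I^2$.

Introduce $P=p\sum_{i<j\le n}\phi(y_i-y_j)+\frac p2\gamma|y|^2$. Its gradient in $y$ is $Ay$, and $1+P\asymp\rho^{2-\alpha}$. Put
$$
V_0=P+\la y,w\ra,\qquad V_1=\tfrac12\la w,A^{-1}w\ra,\qquad V_2=\tfrac12|w|^2,
$$
and abbreviate $N=\la w,Aw\ra$ and $\mathcal E=I\rho^2/r$. There are $d_0,d_1\in[0,CN]$ such that
\begin{align}
\Delta V_0&=h|w|^2-h^2N+d_0+\la y^+,\eta+\tilde\eta\ra+O(\mathcal E),\label{eq:V0}\\
\mean_t\Delta V_1&=-h|w|^2+\tfrac12h^2N+d_1+\tfrac12\mean_t\la\eta,A^{-1}\eta\ra+O\big(|w|^3+\lambda|w|I^2+\mathcal E\big),\label{eq:V1}\\
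\mean_t\Delta V_2&\le-\tfrac12hN+\tfrac12\mean_t|\eta|^2+C\mathcal E.\label{eq:V2}
\end{align}
For \eqref{eq:V0}, note that $\Delta P=h\la Ay,w\ra+d_0+O(\mathcal E)$ by \eqref{eq:phi}, and that $\Delta\la y,w\ra=h|w|^2+\la y^+,\Delta w\ra$.

For \eqref{eq:V1}, first expand $\la w^+,A^{-1}w^+\ra$ by \eqref{eq:w}. The terms containing $\delta$ are $O(\rho^\alpha|\delta|)=O(\mathcal E)$. The term $d_1=\frac12\mean_t\la\tilde\eta,A^{-1}\tilde\eta\ra$ is at most $CN$, because $-A/p\le L_0^\zeta-pL_0\le A/p$. The change of the matrix contributes at most
$$
|\la A^{-1}w^+,(\Delta A)(A^+)^{-1}w^+\ra|\le C|w||w^+|^2+C\rho^{2\alpha}|\Delta\gamma|,
$$
by \eqref{eq:psi}, \eqref{eq:current} and \eqref{eq:A}. It remains to use $\mean_t|w^+|^2\le C(|w|^2+|\delta|^2+\lambda I^2)$.

For \eqref{eq:V2}, apply $|hMw|^2\le h\la w,Mw\ra$ to $M=L_0^\zeta+p\gamma\Id$, whose conditional mean is $A$.

\paragraph{Proof of (ii).}
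Let $H=1+V_0+2V_1+K_0V_2$, with $K_0$ so large that \eqref{eq:V2} absorbs all the multiples of $N$. For small $\epsilon_0$ we have $H\asymp H^+\asymp\rho^{2-\alpha}$ at good times, and
\begin{equation}\label{eq:Hup}
\mean_t\Delta H\le-c|w|^2+C\lambda I^2\rho^\alpha+CI\rho^2/r .
\end{equation}
We replace $H$ by $|H|$, which does not affect these statements.

Let $\alpha=1$. Then $I\le C/r$, so $\mean_t\Delta H\le-c|w|^2+a_tH$ with $a_t=CI\rho/r$. By the theorem of Robbins and Siegmund, $H/\prod_{s<t}(1+a_s)$ converges. By \eqref{eq:far}, $\sum_{s<t}a_s=o(\log t)$, and so $\rho=t^{o(1)}$. Using \eqref{eq:far} again, we get $\sum a_t<\infty$. A second application of the theorem gives
\begin{equation}\label{eq:bounded}
\sup_t\rho<\infty,\qquad\sum_t\big(|w|^2+\lambda I^2+I/r\big)<\infty .
\end{equation}

Let $\alpha<1$. Put $\beta=(2-2\alpha)/(2-\alpha)\in(0,1)$ and $Z=H^\beta\asymp\rho^{2-2\alpha}$. By concavity, \eqref{eq:Hup} gives
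\begin{equation}\label{eq:Zup}
\mean_t\Delta Z\le-c\rho^{-\alpha}|w|^2+C\lambda t^{-2\alpha}+a_tZ,\qquad a_t=\frac Ct\Big(\frac\rho t\Big)^\alpha .
\end{equation}
As $a_t=o(1/t)$, the conditional drift of $t^{\alpha-1}Z$ is eventually at most $Ct^{-1-\alpha}$. So this process converges, and
\begin{equation}\label{eq:sqrt}
\rho=O(\sqrt t)\qquad\text{almost surely, for all }\alpha<1\text{ and }\lambda<1.
\end{equation}
In particular $\sum a_t<\infty$. If $\lambda=0$ or $\alpha>1/2$, then $\sum\lambda t^{-2\alpha}<\infty$, and \eqref{eq:Zup} yields \eqref{eq:bounded} in this case too.

Finally, by \eqref{eq:w},
$$
\Delta(y+A^{-1}w)=A^{-1}(\eta+\tilde\eta)+A^{-1}\delta+\Delta(A^{-1})w^+ .
$$
By \eqref{eq:bounded}, the first term is a martingale difference with summable conditional variances. The other two terms are $O(I/r+|w||w^+|)$, hence summable. So $y+A^{-1}w$ converges. Since $A^{-1}w\to0$, $y$ converges, and (ii) is proved.

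\paragraph{Proof of (iii).}
Now $\lambda>0$ and $\alpha\le1/2$. We need a counterpart of \eqref{eq:Zup} from below. The $f_i$ are conditionally independent, and
$$
h^2\mean_t|f_i-\mean_tf_i|^2=(s_0+o_*(1))t^{-2\alpha},\qquad s_0=p\lambda\sum_a\big(h|U_a-u^*|\big)^{2-2\alpha}>0 .
$$
Let $\mathcal T$ be the trace of the $n\times n$ matrix $\Pi A^{-1}\Pi$. Then
\begin{equation}\label{eq:noise}
\begin{gathered}
\mean_t\la\eta,A^{-1}\eta\ra=(s_0+o_*(1))t^{-2\alpha}\mathcal T,\qquad
\mean_t|\eta|^2=(s_0+o_*(1))t^{-2\alpha}(n-1),\\
\mean_t\la y,\eta\ra^2\le(s_0+o_*(1))t^{-2\alpha}|y|^2 .
\end{gathered}
\end{equation}
As $\psi$ decreases, $\psi(|z|)|z|^2\le2\phi(z)$, so $\la y,Ay\ra\le2P$. Together with \eqref{eq:A}, this gives
\begin{equation}\label{eq:T}
|y|^2\le2P\,\mathcal T,\qquad h(n-1)\le p\,\mathcal T,\qquad\text{and hence}\qquad\mathcal T\ge c\rho^\alpha .
\end{equation}

Put $\epsilon=\lambda/20$ and, with $K_1\ge1$ to be chosen,
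$$
\hat H=K_1+V_0+(1-\epsilon)V_1-(1+\epsilon)hV_2,\qquad\hat Z=|\hat H|^\beta .
$$
At good times $\hat H=(1+o_*(1))(K_1+P)$. In this combination the explicit multiples of $N$ in \eqref{eq:V0}--\eqref{eq:V2} cancel, and $d_0,d_1\ge0$. Therefore
$$
\mean_t\Delta\hat H\ge\frac{\epsilon h}2|w|^2+\frac{s_0}2t^{-2\alpha}\Big((1-\epsilon-o_*(1))\mathcal T-(1+\epsilon)h(n-1)\Big)-C\mathcal E .
$$
To estimate the increment itself, we use \eqref{eq:V0} and the bounds
$$
|\la y,\tilde\eta\ra|\le C\rho^{1-\alpha}|w|,\qquad|\Delta V_1|+|\Delta V_2|\le C\rho^\alpha(|w|^2+t^{-2\alpha}).
$$
Since $\rho^\alpha\le\rho^{1-\alpha}$ and $\mathcal E=o_*(1)\rho t^{-\alpha}$, they give
$$
\Delta\hat H=\la y,\eta\ra+O(\rho^{1-\alpha}|w|)+o_*(1)\rho t^{-\alpha}.
$$
In particular $\Delta\hat H=o_*(1)\hat H$. As $1-\beta\le1/3$, Taylor's formula yields
$$
\Delta\hat Z\ge\beta\hat H^{\beta-1}\Big(\Delta\hat H-\big(\tfrac16+o_*(1)\big)\frac{(\Delta\hat H)^2}{\hat H}\Big).
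$$
We take conditional expectations, and use \eqref{eq:noise}, the bound $\rho^2/\hat H\le C\mathcal T$, and the inequality $(a+b)^2\le\frac54a^2+5b^2$. The result is
\begin{equation}\label{eq:low}
\frac{\mean_t\Delta\hat Z}{\beta\hat H^{\beta-1}}\ge\Big(\frac{\epsilon h}2-\frac{C\rho^{2-2\alpha}}{K_1+P}\Big)|w|^2+s_0t^{-2\alpha}\big(\mathcal B-o_*(1)\mathcal T\big)-C\mathcal E,
\end{equation}
where $C$ does not depend on $K_1$, and
$$
\mathcal B=\frac{(1-\epsilon)\mathcal T-(1+\epsilon)h(n-1)}2-\frac5{24}\,\frac{|y|^2}{K_1+P}.
$$

By \eqref{eq:T}, the subtracted last term is at most $\frac5{12}\mathcal T$, while $(1-\epsilon)/2>\frac5{12}$. So $\mathcal B\ge c\mathcal T$ when $\rho$ exceeds some $\rho_0$ that does not depend on $K_1$. When $\rho\le\rho_0$, the first fraction is at least $(\lambda-2\epsilon)\mathcal T/2$, again by \eqref{eq:T}, and the last term is at most $\rho_0^2/K_1$. We choose $K_1$ so large that $\mathcal B\ge c\mathcal T$ for all $\rho$, and that the coefficient of $|w|^2$ in \eqref{eq:low} is nonnegative. We then choose $\epsilon_0$ small. As $\hat H^{\beta-1}\mathcal T\ge c$, we arrive at
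\begin{equation}\label{eq:Zlow}
\mean_t\Delta\hat Z\ge ct^{-2\alpha}-Ca_t\hat Z,\qquad\hat Z\asymp\hat Z^+\asymp\rho^{2-2\alpha},
\end{equation}
with $a_t$ as in \eqref{eq:Zup}.

Fix $t_0$, and let $\vartheta$ be the first time $t\ge t_0$ that is not good or at which $\rho>t^{2/3}$. By \eqref{eq:sqrt}, $\prob(\vartheta=\infty)\to1$ as $t_0\to\infty$. For $t_0\le t<\vartheta$ we have $a_t\le\bar a_t:=Ct^{-1-\alpha/3}$, which is summable. Put $\Sigma[T]=\sum_{t=1}^Tt^{-2\alpha}\asymp R[T]^{2-2\alpha}$. From here on, constants may depend on $t_0$.

By \eqref{eq:Zup}, the process
$$
Z[t]\prod_{t_0\le s<t}(1+\bar a_s)^{-1}+C\sum_{s=t}^Ts^{-2\alpha},\qquad t_0\le t\le T,
$$
stopped at $\vartheta$, is a nonnegative supermartingale. The maximal inequality gives
\begin{equation}\label{eq:tail1}
\prob\Big(\vartheta=\infty,\ \max_{t_0\le t\le T}Z[t]\ge z\Big)\le\frac{C\,\Sigma[T]}z .
\end{equation}
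For the opposite bound let $z\ge1$ and $T>t_0$. Let $\vartheta'$ be the minimum of $\vartheta$, $T$, and the first time $t\ge t_0$ at which $\hat Z>z$. Then $\hat Z[\vartheta']\le Cz$. Adding \eqref{eq:Zlow} up to $\vartheta'$ we get $\mean\sum_{t_0\le t<\vartheta'}t^{-2\alpha}\le Cz$, and therefore
\begin{equation}\label{eq:tail2}
\prob\Big(\vartheta=\infty,\ \max_{t_0\le t\le T}\hat Z[t]\le z\Big)\le\frac{Cz}{\Sigma[T]} .
\end{equation}

On $\{\vartheta=\infty\}$, both maxima are comparable to $(1+D[T])^{2-2\alpha}$. Take $z=K\Sigma[T]$ in \eqref{eq:tail1} and $z=\Sigma[T]/K$ in \eqref{eq:tail2}. Letting $T$, $K$ and $t_0$ tend to infinity, in this order, gives the statement in probability.

For the almost sure statement, let $T_j$ be the first time at which $\Sigma\ge2^j$, and use the same two bounds with $T=T_j$ and $K=j^2$. By the Borel-Cantelli lemma and the monotonicity of $D$, we get $\log D[t]/\log R[t]\to1$ almost surely on $\{\vartheta=\infty\}$, and hence almost surely. In particular $D[t]\to\infty$, so the followers do not flock. This completes the proof. \qed

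\end{document}
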